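# A Sharp Addition Law for Regret in Contextual Bandits with Norm-Bounded Rewards and I.I.D. Menus

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical bandit models write a user's reward as a coarse component plus a fine one, in the hope that exploring the sum costs about as much as exploring its parts. We determine what it costs in the worst case. The components range over arbitrary bounded, convex, symmetric classes, and menus of items are finite and i.i.d. We ignore factors polylogarithmic in the menu size and the horizon $T$. If two classes admit regret $T^\alpha$ and $T^\beta$, with $1/2\le\alpha\le\beta<1$ and $\alpha+\beta<3/2$, then their sum admits regret $T^\gamma$, where

$$\gamma=\frac12+\frac{\beta-1/2}{2(1-\alpha)}.$$

For any fixed number of classes, only the two largest exponents matter. The law is sharp. Whenever $\alpha>1/2$, some pair of $\ell_1$-constrained linear models forces regret $T^\gamma$, and when $\alpha+\beta\ge3/2$, some pair forces regret $T/\mathrm{polylog}\,T$.

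## 1. Introduction

Reward models for recommender systems are usually assembled from parts. A designer might add a linear model over topics, a smooth function of an embedding, and a sparse set of item effects. CoFineUCB (Yue et al., 2012) brought this approach to exploration. It splits a user's preferences into a low-dimensional component and a residual of small Euclidean norm, and its regret bound has one term for each.

Does the cost of exploration add up in this way for other kinds of components? In supervised learning the usual complexity measures do add: the Rademacher complexity of a sum of classes is the sum of their complexities. For bandits, two special cases point in opposite directions. Regret bounds for kernel models add (Krause & Ong, 2011). On the other hand, adding a $K$-dimensional linear model to an arbitrary small residual can multiply the cost of that residual by nearly $\sqrt K$ (Lattimore et al., 2020). To our knowledge, no general rule was known. In particular, it was not known whether polynomial rates of convergence survive addition.

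We give the exact worst-case rule for components constrained by arbitrary norms, under i.i.d. menus and up to logarithmic factors. Two classes with regret $T^{2/3}$ always have a sum with regret $T^{3/4}$, and this cannot be improved. Two classes with regret $T^{3/4}$ can have a sum with nearly linear regret. In general, a polynomial rate is guaranteed exactly when the two largest regret exponents sum to less than $3/2$.

The upper bound uses only the regret of each component, together with convexity and symmetry. It is attained by one elimination algorithm that knows neither the exponents nor the menu distribution. The lower bound uses a single fixed menu, and identifies a mechanism: one component can erase the clues that make the other easy to learn. We also show that the two special cases above follow from the same analysis.

## 2. The Learning Problem

Let $\mathcal X$ be a countable catalog of items. A *class* is a nonempty convex set $\mathcal F$ of functions $\mathcal X\to[-B,B]$ with $\mathcal F=-\mathcal F$. Any linear model with bounded rewards and a norm constraint on its weights is a class. So are Hölder, Sobolev and kernel balls of bounded functions.

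The user has an unknown reward function $f\in\mathcal F$. At each iteration $t=1,\dots,T$:

- A nonempty menu $\mathcal X_t\subseteq\mathcal X$ of at most $A$ items is drawn independently from a fixed unknown distribution.
- The system recommends $x_t\in\mathcal X_t$ and observes $\hat y_t=f(x_t)+\xi_t$, with independent noise $\xi_t\sim N(0,1)$.

A fixed menu is a special case. The minimax regret is

$$R_{T,A}(\mathcal F)=\inf\ \sup\ \mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal X_t}f(x)-f(x_t)\Big).$$

The infimum is over policies that know $\mathcal F$, $T$ and $A$. The supremum is over $f\in\mathcal F$ and menu distributions.

Write $\Lambda=\log(2AT)$. For $\alpha\in[1/2,1)$, we say that $\mathcal F$ *admits exponent* $\alpha$ if there are $C,c$ with

$$R_{T,A}(\mathcal F)\le C\,T^\alpha\Lambda^c\qquad\text{for all }T,A.\tag{1}$$

Thus we study large menus, whose size may enter only logarithmically.

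Constants $C,c$ may change from line to line. They may depend on $B$, the number of components, the exponents and the constants in (1), but not on $T$, $A$ or any dimension. For a finite list $S$ of items, we write $\|f\|_S^2=\sum_{x\in S}f(x)^2$. Unmarked vector norms are Euclidean.

## 3. Hierarchies of Reward Classes

A *hierarchy* consists of $L\ge2$ classes $\mathcal F_1,\dots,\mathcal F_L$, each with $B=1$, which we call its *levels*. It models the reward as a member of

$$\mathcal H=\mathcal F_1+\dots+\mathcal F_L=\{f_1+\dots+f_L: f_i\in\mathcal F_i\}.$$

This is a class with $B=L$. Each level contains zero, so $\mathcal H$ is at least as hard to learn as any one level. We ask how much harder it can be.

### 3.1. Measuring the Cost of a Level

Exploration is expensive when many items could each be the user's favorite without noticeably affecting the others. A finite set $S\subseteq\mathcal X$ is an *$\varepsilon$-star* for $\mathcal F$ if every $x\in S$ has a witness $f_x\in\mathcal F$ with

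$$f_x(x)=\varepsilon,\qquad \|f_x\|_{S\setminus\{x\}}\le\varepsilon .$$

Let $s_{\mathcal F}(\varepsilon)$ be the supremum of the sizes of $\varepsilon$-stars. This is the scale-sensitive star number of Foster et al. (2021a), centered at zero. Subsets of stars are stars, and $s_{\mathcal F}$ is nonincreasing because witnesses can be scaled down. Define

$$\Psi_T(\mathcal F)=\inf_{\varepsilon>0}\Big\{\varepsilon T+\frac{1+s_{\mathcal F}(\varepsilon)}{\varepsilon}\Big\}.$$

## 4. Algorithm & Main Results

Our algorithm estimates each reward by a weighted sum of observed rewards. Let $D=(x_1,\dots,x_\tau)$ be a batch of recommended items. The worst-case bias of weights $c\in\mathbb R^\tau$ at an item $x$ is

$$\mathrm{bias}_{\mathcal F}(x,c)=\sup_{f\in\mathcal F}\Big|f(x)-\sum_i c_if(x_i)\Big|.$$

With $z=\sqrt{2\log(2AT^2)}$, define the width

$$w_D(x)=\min_c\big\{\mathrm{bias}_{\mathcal F}(x,c)+z\|c\|\big\}.\tag{2}$$

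The batch gives $x$ the interval $\sum_ic_i\hat y_i\pm w_D(x)$, where $c$ solves the convex problem (2). For a hierarchy, $\mathrm{bias}_{\mathcal H}=\sum_i\mathrm{bias}_{\mathcal F_i}$. The width therefore has one bias term per level and one variance term, and a single choice of weights must control them all.

---

**Algorithm 1** Batched elimination

1. **input:** $\mathcal F$, $T$, $A$. Set $J_A=\lfloor\log_2A\rfloor+1$.
2. **for** epochs $e=0,1,\dots$ and batches $j=1,\dots,J_A$, repeat Lines 3–7 for $2^e$ iterations, stopping at time $T$:
3. &emsp;Observe the menu $X$.
4. &emsp;For $x\in X$, let $\mathrm{lo}(x)$ be the largest lower endpoint, and $\mathrm{hi}(x)$ the smallest upper endpoint, of its intervals from earlier epochs.
5. &emsp;Set $Y_1=\{x\in X:\mathrm{hi}(x)\ge\max_X\mathrm{lo}\}$. If $e=0$ or this set is empty, set $Y_1=X$.
6. &emsp;For $i<j$, let $Y_{i+1}$ contain the items of $Y_i$ whose width under batch $(e,i)$ exceeds twice its average over $Y_i$.
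7. &emsp;Recommend a uniformly random item of $Y_j$, or of $Y_1$ if $Y_j$ is empty.

---

Lemma 1 reduces regret to star numbers.

**Lemma 1.** *Let $\mathcal F$ be a class.*

*(a) Algorithm 1 has regret at most $C\Lambda^4\Psi_T(\mathcal F)$.*

*(b) If $\mathcal F$ has an $\varepsilon$-star of size $n\ge128$, there is a fixed menu of at most $n$ items on which every policy has worst-case regret at least $\frac1{32}\min\{\varepsilon T,\sqrt{nT}\}$.*

*(c) If $B=1$, then $\Psi_T(\mathcal F)\le C\big(R_{T,T}(\mathcal F)+\sqrt T\big)$.*

*(d) Let $p=(2\alpha-1)/(1-\alpha)$. Then $\mathcal F$ admits exponent $\alpha$ if and only if, for some $C,c$, we have $s_{\mathcal F}(\varepsilon)\le C\varepsilon^{-p}\log^c(2/\varepsilon)$ for all $\varepsilon\in(0,1]$. In that case Algorithm 1 attains exponent $\alpha$.*

The next lemma describes how the levels interact.

**Lemma 2.** *Let $a,b\ge1$ be integers and $\delta,\delta'>0$. Suppose that $s_{\mathcal F_i}(\delta)\le a$ for all $i<L$, and $s_{\mathcal F_L}(\delta')\le b$. Then, for a constant $C$ depending only on $L$,*

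$$s_{\mathcal H}(\varepsilon)\le C(a+b)\qquad\text{whenever}\qquad\varepsilon\ge C\big(\delta\sqrt{a+b}+\delta'\sqrt a\big).$$

When $a\le b$, the star numbers add, while the accuracy of each side is degraded by the square root of the *other* side's star number. Resolving one level more finely thus forces us to resolve the other more finely as well. Our main result says when this feedback settles.

**Theorem 1 (addition law).** *Let $1/2\le\alpha\le\beta<1$ and $\alpha+\beta<3/2$. Suppose that one level of a hierarchy admits exponent $\beta$ and every other level admits exponent $\alpha$. Then Algorithm 1, run on $\mathcal H$, has regret at most $CT^\gamma\Lambda^c$ for all $T$ and $A$, where*

$$\gamma=\frac12+\frac{\beta-1/2}{2(1-\alpha)}.\tag{3}$$

**Theorem 2 (sharpness).** *Let $1/2<\alpha\le\beta<1$, and define $\gamma$ by (3). There are levels $\mathcal F$ and $\mathcal G$, admitting exponents $\alpha$ and $\beta$ respectively, such that for all sufficiently large $T$,*

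$$R_{T,T}(\mathcal F+\mathcal G)\ \ge\ T^{\min\{\gamma,1\}}/\log^cT .$$

*Both levels are $\ell_1$-constrained linear models with countably many bounded features, and neither depends on $T$. For each $T$, the bound holds on a fixed menu.*

Lemmas 1 and 2 and Theorem 1 are proved in Appendix A. Theorem 2 is proved in Section 5.

Note that $\gamma<1$ exactly when $\alpha+\beta<3/2$. When $\alpha=1/2$ we get $\gamma=\beta$, so there is no loss. The exponent does not depend on $L$, which is stronger than what repeated use of the two-level law would give. Table 1 lists some values.

| Second-hardest level | Hardest level | Worst-case regret of the sum |
|---|---|---|
| $T^{1/2}$ | $T^\beta$ | $T^\beta$ |
| $T^{2/3}$ | $T^{2/3}$ | $T^{3/4}$ |
| $T^{2/3}$ | $T^{3/4}$ | $T^{7/8}$ |
| $T^{2/3}$ | $T^{5/6}$ | $T$ |
| $T^{3/4}$ | $T^{3/4}$ | $T$ |

*Table 1.* The addition law, up to polylogarithmic factors.

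## 5. Constructing Hard Hierarchies

Suppose that a user likes one of $n$ items, and that this preference leaves a faint fingerprint on the rewards of all items. A learner can read the fingerprint instead of trying every item. Let $\mathcal G$ consist of mixtures of such users, and let $\mathcal F$ consist of the fingerprints alone. In $\mathcal F+\mathcal G$ the fingerprint can be subtracted, which leaves an unstructured $n$-armed bandit.

The difficulty is to make the fingerprints readable on every large menu while keeping $\mathcal F$ easy. We superimpose random low-rank fingerprints at many amplitudes.

**Proposition 1.** *Let $n$ exceed an absolute constant, and put $\lambda=\log n$. Let $1\le J\le\lambda$, let $1\le k_1\le\dots\le k_J$ be integers, and let $\eta_1,\dots,\eta_J>0$ satisfy $\eta_{j+1}\le\eta_j/\lambda$. Set $\eta_{J+1}=0$ and $k_0=0$. There is an $n\times n$ matrix $W$ such that the classes*

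$$\mathcal F=\{Wc:\|c\|_1\le1\},\qquad\mathcal G=\{c+Wc:\|c\|_1\le1\}$$

*on $n$ items have the following properties.*

*(a) Functions in $\mathcal F$ are bounded by $\lambda^3\eta_1$, and $\operatorname{rank}W\le\sum_jk_j$.*

*(b) For $0\le j\le J$ and positive $\varepsilon\ge2\lambda^3\eta_{j+1}$, we have $s_{\mathcal F}(\varepsilon)\le8\lambda k_j$.*

*(c) For $1\le j\le J$ and $\varepsilon\ge\lambda^5\max\{k_j^{-1/2},\eta_{j+1}\}$, we have $s_{\mathcal G}(\varepsilon)\le\lambda^4\max\{k_j,\eta_j^{-2}\}$.*

The proof is in Appendix B. The sum $\mathcal F+\mathcal G$ contains the indicator $e_x=(e_x+We_x)-We_x$ of every item.

*Proof of Theorem 2.* Put

$$p=\frac{2\alpha-1}{1-\alpha},\qquad q=\frac{2\beta-1}{1-\beta},\qquad\text{and, if }pq<4,\quad u=\frac{2q(p+2)}{4-pq}.\tag{4}$$

Then $0<p\le q$, and $pq<4$ is equivalent to $\alpha+\beta<3/2$. In that case

$$\frac u{u+2}=\frac q{q+2}\cdot\frac{p+2}2=\frac{2\beta-1}{2(1-\alpha)}=2\gamma-1.\tag{5}$$

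Fix a large $n$. Let $\Delta=n^{-1/u}$ if $pq<4$, and $\Delta=1$ otherwise. For $1\le m\le n$,

$$\Delta^2m^{2/q}\le(\Delta/\sqrt m)^{-p}\qquad\text{and}\qquad\Delta^2m^{2/q}\le m.\tag{6}$$

The first inequality reads $\Delta^{p+2}\le m^{-(4-pq)/(2q)}$, which holds by the choice of $\Delta$. The second is immediate if $q\ge2$. If $q<2$, it follows from $1/u\ge1/q-1/2$, which is equivalent to $p\le q$.

Let $m_j=\lambda^{2(j-1)}$, and let $J$ be the last index with $m_J\le n$. Apply Proposition 1 with

$$\eta_j=m_j^{-1/2},\qquad k_j=\lceil\Delta^2m_j^{2/q}\rceil.$$

*The class $\Delta\mathcal F$.* Given $\varepsilon>0$, take the least $j\ge0$ with $\varepsilon\ge2\lambda^3\Delta\eta_{j+1}$. If $j=0$, the star number is zero. Otherwise $\varepsilon<2\lambda^3\Delta\eta_j$, and part (b) and (6) give

$$s_{\Delta\mathcal F}(\varepsilon)\le16\lambda(\Delta\eta_j)^{-p}\le16\lambda(2\lambda^3/\varepsilon)^p.$$

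*The class $\Delta\mathcal G$.* By (6), $k_j\le2m_j$ and $\Delta\max\{k_j^{-1/2},\eta_j\}\le m_j^{-1/q}$. Put $y=(\lambda^5/\varepsilon)^q$. Part (c) gives $s_{\Delta\mathcal G}(\varepsilon)\le2\lambda^4m_j$ whenever $m_j\ge y$.

If $y<1$, then $\varepsilon$ exceeds every reward, and the star number is zero. Otherwise, either some $m_j$ lies in $[y,\lambda^2y]$, or $n\le\lambda^2y$. In all cases,

$$s_{\Delta\mathcal G}(\varepsilon)\le2\lambda^6(\lambda^5/\varepsilon)^q.$$

*Combining all sizes.* Multiply both classes by a further $\lambda^{-c}$. Since $p,q>0$, a large enough $c$ makes them bounded by $1$, with star numbers at most $\varepsilon^{-p}/\lambda^2$ and $\varepsilon^{-q}/\lambda^2$.

Do this for every sufficiently large $n=2^i$, on disjoint sets of items, and extend all functions by zero. Now let $\mathcal F$ and $\mathcal G$ be the convex hulls of the two resulting unions. They are $\ell_1$-constrained linear models. A star for either class restricts to a star on each block, and $\sum_i i^{-2}<\infty$. Hence $s_{\mathcal F}(\varepsilon)\le C\varepsilon^{-p}$ and $s_{\mathcal G}(\varepsilon)\le C\varepsilon^{-q}$. By Lemma 1(d), the classes admit exponents $\alpha$ and $\beta$.

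The block of size $n$ is a $\Delta\lambda^{-c}$-star for the sum. Let $\gamma'=\min\{\gamma,1\}$, and choose the largest block with $n\le T^{2\gamma'-1}$. Then $\Delta\ge T^{\gamma'-1}$, by (5) when $pq<4$ and trivially otherwise. Also $\sqrt{nT}\ge T^{\gamma'}/\sqrt2$. Lemma 1(b) completes the proof. ∎

## 6. Special Cases

The results in this section are proved in Appendix C.

### 6.1. A Linear Coarse Level

Suppose that the coarse level is $K$-dimensional, as in CoFineUCB, and that the residual lies in an arbitrary class.

**Corollary 1.** *Let $\mathcal V$ and $\mathcal G$ be levels, where $\mathcal V$ spans a space of dimension at most $K$. Then*

$$R_{T,A}(\mathcal V+\mathcal G)\le C\Lambda^4\Big(\sqrt{KT}+\frac{R_{KT,KT}(\mathcal G)}{\sqrt K}\Big).\tag{7}$$

*Conversely, fix $\beta\in(1/2,1)$. For every $K$ and every $T\ge(2K)^C$, there are such levels for which $\mathcal G$ admits exponent $\beta$ with absolute constants in (1), and*

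$$R_{T,T}(\mathcal V+\mathcal G)\ge K^{\beta-1/2}\,T^\beta/\log^cT.$$

Up to logarithms, a coarse linear model therefore multiplies a $T^\beta$ regret by $K^{\beta-1/2}$ in the worst case. At $\beta=1/2$, (7) is additive. At the other extreme, let $\mathcal G$ contain all functions bounded by $\zeta$. Its regret is at most $2\zeta T$, and (7) gives the known misspecification rate $\sqrt{KT}+\zeta\sqrt K\,T$.

### 6.2. Euclidean Levels

Call a level *Euclidean* if it equals $\{x\mapsto\langle v,\phi(x)\rangle:\|v\|\le1\}$ for some feature map $\phi$ into a Hilbert space.

**Proposition 2.** *If every level is Euclidean, then*

$$R_{T,A}(\mathcal H)\le C\Lambda^4\Big(\sqrt T+\max_iR_{T,T}(\mathcal F_i)\Big).$$

Both levels of CoFineUCB are Euclidean, so its hierarchy falls in this favorable case. Theorem 2 shows that the conclusion fails when the constraints are $\ell_1$ norms.

## 7. Related Work

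Our starting point is the coarse-to-fine model of Yue et al. (2012). Additive bounds for kernel bandits follow from the subadditivity of information gain (Krause & Ong, 2011; Kandasamy et al., 2015), and Ma & Scarlett (2026) give a general lower bound in terms of information gain. Proposition 2 is a minimax version of this known principle, included for comparison.

The closest results on failures of additivity concern misspecification. Du et al. (2020) and Lattimore et al. (2020) use nearly orthogonal features to show that a uniform error can be amplified by nearly $\sqrt K$. Bogunovic & Krause (2021) and Maran & Szepesvári (2026) study the corresponding question for kernels. In those works the residual is unstructured and has linear regret on its own. Here each component has a polynomial rate, and each amplifies the error of the other.

Closure under composition is well studied with full information (Alon et al., 2020; Ghazi et al., 2021). Reductions to regression carry full-information rates to bandits at a cost polynomial in $A$ (Foster & Rakhlin, 2020). This is why our lower bound needs menus that grow with $T$.

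Our tools have several sources. The star number is due to Hanneke & Yang (2015) and, for real-valued classes, Foster et al. (2021a). Lemma 1 is in the spirit of the latter work and of the decision-estimation coefficient (Foster et al., 2021b). The intervals (2) follow Donoho (1994), and batched elimination with i.i.d. menus follows Ruan et al. (2021). The sampling argument in Lemma 3 goes back to Clarkson (1995). Appendix B uses the idea behind Kashin's theorem (1977) and the barycentric spanners of Awerbuch & Kleinberg (2004). The new ingredients are Lemma 2 and the matching construction in Proposition 1.

## 8. Conclusion

We have determined the worst-case regret exponent of a sum of bounded, convex, symmetric reward classes under finite i.i.d. menus. It depends only on the two largest exponents, and it reaches $1$ when they sum to $3/2$. Particular hierarchies, such as Euclidean ones, can be much easier than the worst case.

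Our upper bound does not cover adversarial menus, which CoFineUCB allows. Adaptive menus change the regret even of linear models (Jin, 2026), and we do not know the addition law in that setting.

## A. Proofs for Section 4

### A.1. Predicting One Item from Others

**Lemma 3.** *Let $D=(x_1,\dots,x_m)$ be a list of $m\ge2$ items, let $0\le h\le m-1$ be an integer, and let $s=s_{\mathcal F}(\varepsilon)$.*

*(a) For all but a fraction $2s/(h+1)$ of the positions $i$, there are weights $c$ on the other positions with $\mathrm{bias}_{\mathcal F}(x_i,c)\le\varepsilon$ and $\|c\|^2\le3h/(m-1)$.*

*(b) There is a set of $h$ positions such that, for all but a fraction $s/(h+1)$ of the positions $i$, some weights $c$ on that set have $\mathrm{bias}_{\mathcal F}(x_i,c)\le\varepsilon$.*

*Proof.* By symmetry of $\mathcal F$ and the finite-dimensional minimax theorem, weights on any list $E$ satisfy

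$$\min_{\|c\|\le\rho}\mathrm{bias}_{\mathcal F}(x,c)=\sup_{f\in\mathcal F}\{f(x)-\rho\|f\|_E\}.\tag{8}$$

Call a position $i$ *exposed* in a set of positions $E\ni i$ if $f(x_i)>\varepsilon+\|f\|_{E\setminus i}$ for some $f\in\mathcal F$. Exposed positions hold distinct items. Rescaling the witnesses shows that these items form an $\varepsilon$-star, so there are at most $s$ of them.

Choose $E$ uniformly among sets of $h+1$ positions, and choose $i\in E$ uniformly. Then $i$ is exposed with probability at most $s/(h+1)$.

For (b), fix a value of $E\setminus i$ for which the conditional probability is at most this bound. Apply (8) with $\rho=1$ to the unexposed positions. Positions in $E\setminus i$ predict themselves exactly.

For (a), Markov's inequality shows that all but a fraction $2s/(h+1)$ of the positions $i$ are exposed with conditional probability at most $1/2$. Fix such an $i$ and any $f\in\mathcal F$. With conditional probability at least $2/3$,

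$$\|f\|_{E\setminus i}^2\le\frac{3h}{m-1}\|f\|_{D\setminus i}^2 .$$

Some $E$ satisfies this and leaves $i$ unexposed. Hence $f(x_i)\le\varepsilon+\sqrt{3h/(m-1)}\,\|f\|_{D\setminus i}$ for every $f$, and (8) applies. ∎

### A.2. Proof of Lemma 1

**Part (a).** We bound the regret by $C\Lambda^4(\varepsilon T+(1+s)/\varepsilon)$ for every $\varepsilon>0$, where $s=s_{\mathcal F}(\varepsilon)$. For $\varepsilon>1$ this follows from the trivial bound $2BT$, so let $\varepsilon\le1$.

Suppose that $D$ consists of $\tau$ i.i.d. items and that $x$ is one more independent draw. For $v\in[\varepsilon,1]$, apply Lemma 3(a) at accuracy $v$ to all $\tau+1$ items, with $h=\lfloor\tau v^2/(3z^2)\rfloor$. Exchangeability gives

$$\Pr\big(w_D(x)>2v\big)\le\frac{6z^2s}{\tau v^2}.$$

Taking $c=0$ in (2) shows that $w_D\le B$. Integrating the tail bound,

$$\mathbb E\,w_D(x)\le2\varepsilon+\frac{Cz^2s}{\tau\varepsilon}.\tag{9}$$

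Given the history before a batch, the items of that batch are i.i.d. and independent of its noise. So each interval that it gives to an item of a later menu fails with probability at most $2e^{-z^2/2}=1/(AT^2)$. At any iteration, all intervals for the current menu $X$ are therefore valid with probability at least $1-1/T$.

Consider an iteration in epoch $e\ge1$. Let $Y'_1,\dots,Y'_{J_A+1}$ be the sets that the rules of epoch $e-1$ assign to $X$. Let $\bar w_i$ be the average width over $Y'_i$ under batch $(e-1,i)$, or zero if $Y'_i$ is empty. Each set has at most half the size of its predecessor, so $Y'_{J_A+1}$ is empty. Every item of $Y'_1$ thus has width at most $2\sum_i\bar w_i$ under some batch.

Suppose that the intervals are valid. Then the best item $x^*$ and the recommended item $x_t$ both lie in $Y_1\subseteq Y'_1$, and $\mathrm{hi}(x_t)\ge\mathrm{lo}(x^*)$. It follows that

$$f(x^*)-f(x_t)\le8\sum_i\bar w_i.$$

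On $X$, the rule of batch $(e-1,i)$ would draw uniformly from $Y'_i$ if that set is nonempty. Given the history before that batch, this draw is an independent copy of the batch's items. Hence (9), with $\tau=2^{e-1}$, bounds $\mathbb E\,\bar w_i$.

Epoch $e$ has at most $J_A2^e$ iterations, and there are $O(\log 2T)$ epochs. Including epoch $0$ and failed intervals, the regret is at most

$$2B(J_A+1)+16J_A\varepsilon T+CJ_A^2z^2\log(2T)\,s/\varepsilon .$$

This proves (a).

**Part (b).** Let $S$ be the star. Scale its witnesses to height $\Delta=\min\{\varepsilon,\frac18\sqrt{n/T}\}$. Then $\sum_{x,y\in S}f_x(y)^2\le2n\Delta^2$, so the set

$$S'=\Big\{y\in S:\sum_{x\in S}f_x(y)^2\le4\Delta^2\Big\}$$

has at least $n/2\ge64$ items. Offer the menu $S'$, and use the reward $f_x$ with $x$ uniform in $S'$.

Let $P_x$ be the law of the interaction under $f_x$, and $P_0$ its law under the zero reward. The average of $\mathrm{KL}(P_0\|P_x)$ over $x$ is at most $2T\Delta^2/|S'|\le1/16$. By Pinsker's inequality, the average total variation distance is below $1/4$.

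Each $y\in S'$ has $f_x(y)>\Delta/2$ for at most $16$ values of $x$. Averaged over $x$, the expected fraction of iterations with $f_x(x_t)>\Delta/2$ is thus at most $1/4$ under $P_0$, and at most $1/2$ under $P_x$. Every other iteration costs at least $\Delta/2$. The average regret is at least $T\Delta/4$.

**Part (c).** We may assume $\Psi_T\ge32\sqrt T$. Put $\varepsilon=\Psi_T/(2T)$. The definition of $\Psi_T$ gives $1+s_{\mathcal F}(\varepsilon)\ge\varepsilon^2T\ge256$. A nonempty star exists, so $\varepsilon\le1$. Apply (b) with $n=\lfloor\varepsilon^2T/2\rfloor\le T$ to get $R_{T,T}\ge\Psi_T/128$.

**Part (d).** The star bound gives exponent $\alpha$ by (a), with $\varepsilon=T^{\alpha-1}$.

Conversely, take an $\varepsilon$-star of size $n\ge128$ with $\varepsilon\le1$, and let $T=\lfloor n/\varepsilon^2\rfloor\ge n$. By (b) and (1), $\varepsilon T\le CT^\alpha\log^cT$. Hence $T\le C\varepsilon^{-1/(1-\alpha)}\log^c(2/\varepsilon)$. The claim follows from $n\le2\varepsilon^2T$. ∎

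### A.3. Proof of Lemma 2

Put $a'=4L^2a$ and $\kappa=\sqrt{a'}+6\sqrt b$. Let $S$ be an $\varepsilon$-star for $\mathcal H$ of size $m\ge32\kappa^2$. It suffices to show that

$$\varepsilon\le4L(1+\kappa)\,\delta+4(1+\sqrt{a'})\,\delta'.\tag{10}$$

Apply Lemma 3(b) to each $\mathcal F_i$ with $i<L$, using $h=4La$. This gives a set $S_1\subseteq S$ of size at least $3m/4$ and a space $V\subseteq\mathbb R^{S_1}$ of dimension at most $a'$. On $S_1$, every member of $\mathcal F_1+\dots+\mathcal F_{L-1}$ is uniformly within $L\delta$ of $V$.

Next apply Lemma 3(a) to $\mathcal F_L$ and $S_1$, using $h=6b$. This gives a set $S_2\subseteq S_1$ of size at least $m/2$ and a matrix $Q\in\mathbb R^{S_2\times S_1}$ with

$$\|Q\|_F\le6\sqrt b,\qquad\|(E-Q)g\|_\infty\le\delta'\quad\text{for all }g\in\mathcal F_L.$$

Here $E$ is the restriction from $S_1$ to $S_2$, and $\|\cdot\|_F$ is the Frobenius norm.

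Let $P$ be the orthogonal projector onto $(E-Q)V$, and set

$$Z=(I-P)(E-Q).$$

Then $Z$ vanishes on $V$, and $\|E-Z\|_F=\|PE+(I-P)Q\|_F\le\kappa$.

Let $M\in\mathbb R^{S_1\times S_2}$ have as its columns the witnesses of the items in $S_2$. Since $\operatorname{tr}(EM)\ge m\varepsilon/2$ and $\|M\|_F\le\varepsilon\sqrt{2m}$,

$$\operatorname{tr}(ZM)\ge m\varepsilon/2-\kappa\varepsilon\sqrt{2m}\ge m\varepsilon/4.$$

Write $M=M_V+M_0+M_L$. The columns of $M_V$ lie in $V$, the entries of $M_0$ are bounded by $L\delta$, and the columns of $M_L$ come from $\mathcal F_L$. We have $ZM_V=0$, and

$$\operatorname{tr}(ZM_0)\le\operatorname{tr}(EM_0)+\kappa\|M_0\|_F\le(1+\kappa)mL\delta.$$

The entries of $N=(E-Q)M_L$ are bounded by $\delta'$, so

$$\operatorname{tr}(ZM_L)=\operatorname{tr}N-\operatorname{tr}(PN)\le(1+\sqrt{a'})m\delta'.$$

The last three displays give (10). ∎

### A.4. Proof of Theorem 1

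Let $\mathcal F_L$ be the level with exponent $\beta$. Define $p,q,u$ by (4), and put $v=2p(q+2)/(4-pq)$. Then

$$0\le v\le u,\qquad v=p(1+u/2),\qquad u=q(1+v/2).$$

For $\varepsilon\in(0,1]$, choose $\delta=\varepsilon^{1+u/2}$ and $\delta'=\varepsilon^{1+v/2}$. By Lemma 1(d), the hypotheses of Lemma 2 hold with

$$a=\lceil\chi\varepsilon^{-v}\rceil,\qquad b=\lceil\chi\varepsilon^{-u}\rceil,\qquad\chi=C\log^c(2/\varepsilon)\ge1.$$

Since $a\le b$, both $\delta\sqrt{a+b}$ and $\delta'\sqrt a$ are at most $2\sqrt\chi\,\varepsilon$. Therefore $s_{\mathcal H}(C\sqrt\chi\,\varepsilon)\le C\chi\varepsilon^{-u}$. Rescaling $\varepsilon$ by a polylogarithmic factor gives

$$s_{\mathcal H}(\varepsilon)\le C\varepsilon^{-u}\log^c(2/\varepsilon).$$

By Lemma 1(d), Algorithm 1 attains exponent $(u+1)/(u+2)$, which equals $\gamma$ by (5). ∎

## B. Proof of Proposition 1

We use the following standard facts (Vershynin, 2018, Chapters 5 and 7–9). Let $\Gamma$ be an $m\times k$ matrix of independent standard Gaussians. For a bounded symmetric set $\mathcal T\subset\mathbb R^k$, let $\omega(\mathcal T)=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$, where $g\sim N(0,I_k)$.

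- *Matrix deviation:* $\mathbb E\sup_{v\in\mathcal T}\big|\|\Gamma v\|-\sqrt m\|v\|\big|\le C\omega(\mathcal T)$.
- *Gordon's bound:* if $m\ge k$, the least singular value of $\Gamma$ has mean at least $\sqrt m-\sqrt k$.
- *Concentration:* a $\rho$-Lipschitz function of $\Gamma$ deviates from its mean by $t\rho$, in a given direction, with probability at most $e^{-t^2/2}$.

Let $B_1$ be the $\ell_1$ unit ball in $\mathbb R^n$. All constants in this appendix are absolute, and $n$ is large.

### B.1. The Random Matrices

Put $\mu_j=\lambda^2/\sqrt{k_j}$. Draw $U_j\in\mathbb R^{k_j\times n}$ with independent $N(0,1/k_j)$ entries. We have $\omega(B_1)\le C\sqrt\lambda$ and $J\le\lambda$. By matrix deviation and Markov's inequality, with probability tending to one,

$$\big|\|U_jc\|-\|c\|\big|\le\mu_j\qquad\text{for all }c\in B_1\text{ and all }j.\tag{11}$$

Fix such matrices. Draw independent standard Gaussian matrices $\Phi_j\in\mathbb R^{n\times k_j}$, and set

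$$W_j=\sum_{i>j}\eta_i\Phi_iU_i,\qquad W=W_0.$$

The rank bound is immediate. Write $\Phi_{\le j}=[\Phi_1,\dots,\Phi_j]$. It has $K_j\le\lambda k_j$ columns and is independent of $W_j$.

The rows of $W_j$ are independent centered Gaussian vectors. Each entry of $W_jc$ has standard deviation $\|\Sigma_jc\|$, where $\Sigma_j$ stacks the matrices $\eta_iU_i$ for $i>j$. By (11), every $c\in B_1$ satisfies

$$\|\Sigma_jc\|\le4\lambda^2\eta_{j+1},\qquad\text{and, for }j\ge1,\quad\|\Sigma_jc\|\le2\eta_{j+1}(\|c\|+\mu_j).\tag{12}$$

### B.2. The Class $\mathcal F$

We claim that, with probability tending to one, the following holds for every $0\le j\le J$, every set $S$ of $m\ge1$ items, and all $f_x\in\mathcal F$:

$$\sum_{x\in S}f_x(x)\le\sqrt{K_j}\Big(\sum_{x\in S}\|f_x\|_S^2\Big)^{1/2}+\lambda^3\eta_{j+1}m.\tag{13}$$

Restrict all functions to $S$, and let $P$ project onto the column space of $\Phi_{\le j}$ restricted to $S$. If $f_x=Wc^x$, then

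$$f_x=Pf_x+(I-P)W_jc^x .$$

Since $\|P\|_F\le\sqrt{K_j}$, Cauchy–Schwarz bounds $\sum_x(Pf_x)(x)$ by the first term of (13).

The remaining sum $\sum_x\big((I-P)W_jc^x\big)(x)$ is linear in $(c^x)_{x\in S}$. It therefore suffices to bound it when every $c^x$ is a signed basis vector. There are at most $n^{3m}$ choices of $S$ and these vectors.

Fix one choice, and let $N$ be the matrix with columns $c^x$. Given $\Phi_{\le j}$, the sum is a centered Gaussian with variance

$$\|\Sigma_jN(I-P)\|_F^2\le\|\Sigma_jN\|_F^2\le16m\lambda^4\eta_{j+1}^2 .$$

It exceeds $16\lambda^{5/2}\eta_{j+1}m$ with probability at most $n^{-8m}$. A union bound over the choices, $m$ and $j$ proves (13).

Taking $j=0$ and $m=1$ gives part (a). For an $\varepsilon$-star of size $m$, (13) gives

$$m\varepsilon\le\varepsilon\sqrt{2K_jm}+\lambda^3\eta_{j+1}m .$$

If $\varepsilon\ge2\lambda^3\eta_{j+1}$, this forces $m\le8K_j$, which is part (b).

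### B.3. The Class $\mathcal G$

Fix $j\ge1$, and put

$$m=\big\lceil\lambda^4\max\{k_j,\eta_j^{-2}\}\big\rceil,\qquad r=\lceil96\lambda\rceil .$$

We must rule out stars of size $m$, and may assume $m\le n$. Note that $K_j\le m/\lambda^3$, $\sqrt m\,\eta_j\ge\lambda^2$ and $\sqrt m\,\mu_j\ge\lambda^4$.

**Two uniform estimates.** With probability tending to one, the following hold for all $j$ and all sets $S$ of the corresponding size $m$.

1. The restriction of $\Phi_{\le j}$ to $S$ has fewer than $r$ singular values below $\sqrt m/2$.
2. If $c\in B_1$ and $\|c\|\le2\mu_j$, then $\|W_jc\|_S\le\sqrt m\,\eta_j\mu_j/8$.

The first is trivial if $K_j<r$. Otherwise, consider the sum of the $r$ smallest singular values. It is $\sqrt r$-Lipschitz, because the vector of singular values is $1$-Lipschitz in the Frobenius norm. By Gordon's bound its mean is at least $\frac34r\sqrt m$. It falls below $\frac12r\sqrt m$ with probability at most $e^{-rm/32}\le n^{-3m}$.

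For the second, (12) gives $\|\Sigma_jc\|\le6\eta_{j+1}\mu_j$ for the vectors in question. It also gives $\omega(\Sigma_jB_1)\le C\lambda^{5/2}\eta_{j+1}$, since $B_1$ has $2n$ vertices. By matrix deviation, the supremum of $\|W_jc\|_S$ has mean at most $C\sqrt m\,\eta_{j+1}\mu_j$. By concentration, it is at most $C\sqrt{m\lambda}\,\eta_{j+1}\mu_j$, except with probability $n^{-3m}$. This suffices because $\eta_{j+1}\le\eta_j/\lambda$.

A union bound over $j$ and the at most $n^m$ sets $S$ proves both estimates. Fix matrices that satisfy them and (13).

**Fingerprints are readable outside a few directions.** Fix $S$ of size $m$. Write $g_c=c+Wc$ and $\theta(c)=(\eta_1U_1c,\dots,\eta_jU_jc)$, so that

$$g_c=c+\Phi_{\le j}\theta(c)+W_jc .$$

Let $Y$ be the space of all $c$ for which $\theta(c)$ is orthogonal to the right singular vectors with singular value below $\sqrt m/2$ in Estimate 1. Its codimension is less than $r$.

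Suppose that $c\in Y\cap B_1$ and $\|c\|=2\mu_j$. By (11), $\|\theta(c)\|\ge\eta_j\mu_j$. Hence

$$\|g_c\|_S\ge\tfrac12\sqrt m\,\eta_j\mu_j-\tfrac18\sqrt m\,\eta_j\mu_j-2\mu_j\ge\tfrac18\lambda^2\|c\| .$$

By homogeneity,

$$\|c\|\le\max\big\{2\mu_j\|c\|_1,\ 8\lambda^{-2}\|g_c\|_S\big\}\qquad\text{for all }c\in Y.\tag{14}$$

**No large star exists.** Suppose that $S$ is an $\varepsilon$-star with witnesses $g_{c^x}$, where $c^x\in B_1$ and $\varepsilon\ge\lambda^5\max\{k_j^{-1/2},\eta_{j+1}\}$.

Consider the images of the vectors $c^x$ in $\mathbb R^n/Y$. Among them, choose a basis of their span with maximal volume, indexed by $S_0\subseteq S$. Then $|S_0|<r$, and Cramer's rule gives

$$c^x=\sum_{y\in S_0}a_{xy}c^y+d^x,\qquad|a_{xy}|\le1,\quad d^x\in Y .$$

Thus $\|d^x\|_1\le r$ and $\|g_{d^x}\|_S\le\sqrt2\,r\varepsilon$. By (14), $\|d^x\|\le\varepsilon/4$. It follows that $Wd^x\in r\mathcal F$ and $\|Wd^x\|_S\le2r\varepsilon$.

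Evaluate the identity

$$g_{c^x}=\sum_{y\in S_0}a_{xy}g_{c^y}+d^x+Wd^x$$

at $x$, and sum over $x\in S$. Bound the first term by Cauchy–Schwarz, and the last by (13) applied to $Wd^x/r$. This gives

$$m\varepsilon\le r\varepsilon\sqrt{2m}+\frac{m\varepsilon}4+2r\varepsilon\sqrt{K_jm}+r\lambda^3\eta_{j+1}m .$$

We have $r=O(\lambda)$, $m\ge\lambda^4$, $K_j\le m/\lambda^3$ and $\eta_{j+1}\le\varepsilon/\lambda^5$. The right side is therefore at most $\big(\frac14+O(\lambda^{-1/2})\big)m\varepsilon$, a contradiction. This proves part (c). ∎

## C. Proofs for Section 6

### C.1. Proof of Corollary 1

The witness matrix $M$ of a $\delta$-star of size $m$ for $\mathcal V$ has rank at most $K$. So $m\delta=\operatorname{tr}M\le\sqrt K\|M\|_F\le\delta\sqrt{2Km}$, and $s_{\mathcal V}(\delta)\le2K$ for every $\delta>0$. Lemma 2, with $\delta$ small enough, gives

$$s_{\mathcal V+\mathcal G}(C\sqrt K\delta')\le C\big(K+s_{\mathcal G}(\delta')\big).$$

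Let $\delta'$ be the larger of $T^{-1/2}$ and a near-minimizer in $\Psi_{KT}(\mathcal G)$. Then

$$\Psi_T(\mathcal V+\mathcal G)\le C\big(\sqrt{KT}+\Psi_{KT}(\mathcal G)/\sqrt K\big).$$

Lemma 1(a) and (c) give (7).

For the converse, define $q$ by (4), and put

$$n=\lceil(KT)^{2\beta-1}\rceil,\qquad\Delta=\sqrt K\,n^{-1/q}.$$

If $T\ge(2K)^C$, then $n$ is large, $n\le T$ and $K\le\Delta^{-q}$. Apply Proposition 1 with $J=1$, $k_1=K$ and $\eta_1=K^{-1/2}$. The class $\mathcal F$ spans at most $K$ dimensions, and functions in $\Delta\mathcal G$ are bounded by $2\lambda^3\Delta$. For $\varepsilon$ up to this bound:

- If $\varepsilon<\lambda^5n^{-1/q}$, then $s_{\Delta\mathcal G}(\varepsilon)\le n\le(\lambda^5/\varepsilon)^q$.
- Otherwise, part (c) gives $s_{\Delta\mathcal G}(\varepsilon)\le\lambda^4K\le\lambda^4(2\lambda^3/\varepsilon)^q$.

Multiply $\mathcal F$ and $\mathcal G$ by $\Delta\lambda^{-c}$, with $c$ large, and call the first class $\mathcal V$. Both are now levels, and $s_{\mathcal G}(\varepsilon)\le\varepsilon^{-q}$. Hence $\Psi_{T'}(\mathcal G)\le3T'^{\beta}$ at every horizon $T'$, and Lemma 1(a) gives (1) with absolute constants.

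The $n$ items form a $\Delta\lambda^{-c}$-star for the sum. Both $\Delta T$ and $\sqrt{nT}$ are of order $K^{\beta-1/2}T^\beta$, so Lemma 1(b) gives the lower bound. ∎

### C.2. Proof of Proposition 2

Let $a\ge1$ be an integer bounding every $s_{\mathcal F_i}(\delta)$. Take an $\varepsilon$-star for $\mathcal H$ with at least $43L^2a$ items, and apply Lemma 3(b) to every level with $h=4La$.

This leaves a set $S_1$ of $m\ge32L^2a$ items. For $x\in S_1$, each feature vector $\phi_i(x)$ is a linear combination of $h$ fixed vectors plus a remainder $\psi_i(x)$ of norm at most $\delta$. The coefficients, viewed as functions of $x$, span a subspace of $\mathbb R^{S_1}$ of dimension at most $4L^2a$. Let $P$ project onto it.

The witness matrix $M$ on $S_1$ satisfies

$$\operatorname{tr}((I-P)M)\ge m\varepsilon-2L\sqrt a\cdot\varepsilon\sqrt{2m}\ge m\varepsilon/2 .$$

On the other hand, $I-P$ annihilates everything except the remainders. Level $i$ contributes to the trace at most

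$$\sum_x\Big\|\sum_y(I-P)_{xy}\psi_i(y)\Big\|\le\sqrt m\Big(\sum_y\|\psi_i(y)\|^2\Big)^{1/2}\le m\delta .$$

Hence $\varepsilon\le2L\delta$, and so $s_{\mathcal H}(3L\delta)\le43L^2a$.

Choose $\delta$ as the largest of near-minimizers in $\Psi_T(\mathcal F_1),\dots,\Psi_T(\mathcal F_L)$. Then $\Psi_T(\mathcal H)\le C\max_i\Psi_T(\mathcal F_i)$, and Lemma 1(a) and (c) complete the proof. ∎
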